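# The price of ignoring symmetry in checking optimality for interval convex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tests of Xia, Li, Zhang and Li for weak and strong optimality let the two copies of each off-diagonal Hessian entry vary independently. We ask how large an error this causes when the Hessian has a relative tolerance, $Q_\Delta=\varepsilon|Q_c|$. For convex programs in $n$ variables, dividing $\varepsilon$ by $1+\sqrt{\lfloor n/2\rfloor}$ always compensates for the error. This factor is asymptotically optimal, and for even $n$ it is optimal exactly when a Hadamard matrix of order $n/2$ exists. It improves Smoktunowicz's factor $2n-1$ for symmetric componentwise backward errors of positive definite systems. For each sparsity graph, the worst factor has order $1+\sqrt\delta$, where $\delta$ is the degeneracy of the graph. We also determine, up to a constant, the worst error of the weak test when $\varepsilon$ is not reduced but convexity holds with a given small margin.

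**MR Subject Classification:** 65G40, 90C20, 15B34.

**Keywords:** interval convex quadratic program, weakly optimal solution, strongly optimal solution, symmetric perturbation, Hadamard matrix.

## §1 Introduction

Whether a given vector is optimal for some, or for all, realizations of interval data is a basic question of interval programming. For linear programs it was studied by Hladík [8] and Rada et al. [12], among others. For interval convex quadratic programming (IvCQP), the range of optimal values was treated in [7], and optimality tests were proposed by Xia et al. [16].

The tests in [16] let the gradient at $x^*$ run through the whole interval vector $\mathbf c+\mathbf Qx^*$. A Hessian is symmetric, however, so only part of this box consists of gradients. The weak test can therefore accept a vector that is never optimal, and the strong test can reject one that is always optimal (see Example 1). Our question is: *by what factor can such tests misjudge the tolerance of the Hessian?*

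The closest earlier work concerns linear equations. Their symmetric solution set was described by Alefeld et al. [1], Hladík [6] and Mayer [11]. Bunch et al. [2] showed that requiring symmetry does not increase the backward error in the spectral norm. Structured componentwise backward errors were introduced by Higham and Higham [4], and Rump [13] showed that here symmetry can cost an unbounded factor. For positive definite $P$, the best bound known to us is that of Smoktunowicz [14] (see also [5, Chapter 7]): if $(P+G)x=b$ with $|G|\le\varepsilon|P|$, then $(P+H)x=b$ for a symmetric $H$ with $|H|\le(2n-1)\varepsilon|P|$.

First, we replace $2n-1$ by $1+\sqrt{\lfloor n/2\rfloor}$ for all positive semidefinite $P$, settle when equality holds for even $n$, and find the order of the best factor for every sparsity pattern. Next, we show that the same factor governs the weak test for convex programs with relative tolerance, and we quantify the role of the convexity assumption made in [16]. The strong test is then treated, and two examples close the paper.

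## §2 Preliminaries

Inequalities and absolute values are entrywise. We write $e$ for the vector of ones, $e_j$ for a coordinate vector, $D_x=\operatorname{diag}(x)$, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or spectral norm. Positive semidefinite (PSD) matrices are understood to be symmetric.

Let $\mathbf Q=[Q_c-Q_\Delta,Q_c+Q_\Delta]$, where $Q_c$ and $Q_\Delta\ge0$ are symmetric of order $n\ge 2$. Consider

$$\min\ \tfrac12x^T\mathbf Qx+\mathbf c^Tx\quad\text{s.t. } x\in M(\mathbf A,\mathbf b),\tag{1}$$

with constraints in one of the forms

(A) $\mathbf Ax=\mathbf b,\ x\ge0$;  (B) $\mathbf Ax\le\mathbf b$;  (C) $\mathbf Ax\le\mathbf b,\ x\ge0$.

A *scenario* is a choice of $Q,c,A,b$ in their intervals. The matrices $Q$ and $(Q+Q^T)/2\in\mathbf Q$ give the same objective, so we take $Q$ symmetric. We call (1) *convex* if every such $Q$ is PSD, which is the standing assumption of [16]. We say that (1) has *relative tolerance* if $Q_\Delta=\varepsilon|Q_c|$ for some $\varepsilon>0$. By $(1)_t$ we denote the program with $Q_\Delta$ replaced by $tQ_\Delta$ and all other data unchanged.

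**Definition 2.1.** A vector $x^*$ is *weakly (strongly) optimal* if it is optimal for some (each) scenario.

When $Q$ is PSD, $x^*$ is optimal if and only if $g=c+Qx^*$ satisfies

$$x^*\in M(A,b),\qquad g^Td\ge0\ \text{ for every feasible direction } d\text{ at }x^*.\tag{2}$$

**Definition 2.2.** A vector $x^*$ passes the *weak (strong) box test* if (2) holds for some (each) $A\in\mathbf A$, $b\in\mathbf b$ and $g\in\mathbf c+\mathbf Qx^*$.

These are the conditions that [16] translates into linear systems. For symmetric $R\ge0$, put

$$\operatorname{Box}(R,x)=\{Gx:|G|\le R\},\qquad \operatorname{Sym}(R,x)=\{Hx:H=H^T,\ |H|\le R\}.$$

The box tests use $g\in\mathbf c+Q_cx^*+\operatorname{Box}(Q_\Delta,x^*)$, whereas the true gradients form the subset $\mathbf c+Q_cx^*+\operatorname{Sym}(Q_\Delta,x^*)$. For a convex program, the weak box test is thus necessary for weak optimality, and the strong box test is sufficient for strong optimality.

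**Definition 2.3.** The *symmetry factor* $\kappa(R,x)$ is the least $\kappa\ge1$ with $\operatorname{Box}(R,x)\subseteq\kappa\operatorname{Sym}(R,x)$, or $\infty$ if there is none.

Multiplying $R$ by a positive number does not change $\kappa$. Both sets are compact, convex and symmetric about $0$, with support functions

$$h_{\rm box}(d)=\tfrac12\sum_{i,j}R_{ij}\big(|d_ix_j|+|d_jx_i|\big),\qquad h_{\rm sym}(d)=\tfrac12\sum_{i,j}R_{ij}|d_ix_j+d_jx_i|.$$

Put $w_{ij}=R_{ij}|x_ix_j|$ and $w(S,T)=\sum_{i\in S,j\in T}w_{ij}$. Given $d$, let $y_i=d_i/x_i$ if $x_i\ne0$, and $y_i=0$ otherwise. Subtracting term by term gives

$$h_{\rm box}(d)-h_{\rm sym}(d)=2\sum_{y_i>0>y_j}w_{ij}\min(|y_i|,|y_j|).\tag{3}$$

The next lemma is essentially known. It recasts the descriptions in [6, 11] by the threshold argument of Trevisan [15], and says that $1/\kappa$ is the bipartiteness ratio of the weights $w$.

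**Lemma 2.1.** *With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$,*

$$\kappa(R,x)=1+\max\frac{2w(S,T)}{w(S,S)+w(T,T)+w(S\cup T,O)},\tag{4}$$

*where the maximum is over partitions of $\{1,\dots,n\}$ into possibly empty sets $S,T,O$. If $1<\kappa<\infty$, there is $d$ with $|d|\le|x|$ and $h_{\rm box}(d)=\kappa h_{\rm sym}(d)>0$.*

**Proof.** The inclusion in Definition 2.3 is equivalent to $h_{\rm box}\le\kappa h_{\rm sym}$. Let $d$ equal $x$ on $S$, $-x$ on $T$ and $0$ on $O$. Then the numerator in (4) is $h_{\rm box}(d)-h_{\rm sym}(d)$ and the denominator is $h_{\rm sym}(d)$. This proves "$\ge$", and gives the last assertion once (4) is known.

For arbitrary $d$ and $\lambda>0$, let $S_\lambda=\{i:y_i>\lambda\}$ and $T_\lambda=\{i:y_i<-\lambda\}$. Let $y^\lambda$ be $1$ on $S_\lambda$, $-1$ on $T_\lambda$ and $0$ elsewhere. The numerators in (4) for these partitions integrate over $\lambda$ to (3). Since $\int_0^\infty|y^\lambda_i+y^\lambda_j|\,d\lambda=|y_i+y_j|$, the denominators integrate to $\frac12\sum w_{ij}|y_i+y_j|\le h_{\rm sym}(d)$. This proves "$\le$". □

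For a nonzero PSD matrix $P$, let $\theta(P)=(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})\le1$. We shall use two published results.

**Theorem 2.1** (Wielandt's inequality [9, §7.4]). *If $u^Tv=0$, then $|u^TPv|\le\theta(P)\sqrt{u^TPu\cdot v^TPv}$.*

For singular $P$ this is the Cauchy–Schwarz inequality.

**Theorem 2.2** (Marcus, Spielman and Srivastava [10, Theorem 1.4]). *Let $v_1,\dots,v_m$ be independent, finitely supported random vectors with $\sum_i\mathbb E\,v_iv_i^T=I$ and $\mathbb E\|v_i\|^2\le\eta$ for all $i$. Then $\|\sum_iv_iv_i^T\|\le(1+\sqrt\eta)^2$ with positive probability.*

The *graph* of $P$ joins $i\ne j$ when $P_{ij}\ne0$. The *degeneracy* of a graph is the largest minimum degree of a subgraph. A *Hadamard matrix* of order $k$ is a $\pm1$ matrix of the form $\sqrt k\,U$ with $U$ orthogonal.

## §3 Bounding the symmetry factor

No bound holds for arbitrary radii, since $\kappa(R,e)=\infty$ for $R=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. In this section we take $R=|P|$ with $P$ PSD, as in a convex program with relative tolerance. Then $W=D_xPD_x$ is PSD and $w_{ij}=|W_{ij}|$. For $P=0$ we have $\kappa=1$, so let $P\neq0$.

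**Lemma 3.1.** *Let $S,T$ be disjoint. Let $f_{ij}\ge0$ $(i\in S,\ j\in T)$ satisfy $\sum_jf_{ij}^2\le a$ for each $i$. Then*

$$\sum_{i\in S,j\in T}f_{ij}w_{ij}\le\theta(P)\sqrt{a\,w(S,S)\,w(T,T)}.\tag{5}$$

*Moreover,*

$$w(S,T)\le\theta(P)\sqrt{w(S,S)}\ \sum_{j\in T}\sqrt{W_{jj}}.\tag{6}$$

**Proof.** For $j\in T$, put $u_j=\sum_{i\in S}f_{ij}\operatorname{sgn}(W_{ij})e_i$. The vectors $D_xu_j$ and $D_xe_j$ have disjoint supports, so Theorem 2.1 yields

$$\sum_{i\in S}f_{ij}w_{ij}=u_j^TWe_j\le\theta(P)\sqrt{u_j^TWu_j}\,\sqrt{W_{jj}}.\tag{7}$$

If all $f_{ij}=1$, then $u_j^TWu_j\le w(S,S)$, and (6) follows. In general,

$$\sum_{j\in T}u_j^TWu_j\le\sum_{i,l\in S}w_{il}\sum_{j\in T}f_{ij}f_{lj}\le a\,w(S,S).$$

Sum (7) over $j$ and apply the Cauchy–Schwarz inequality. As $\sum_{j\in T}W_{jj}\le w(T,T)$, we obtain (5). □

**Theorem 3.1.** *Let $P\ne0$ be PSD of order $n$ and rank $r$. Let its graph have maximum degree $\Delta$ and degeneracy $\delta$. Then, for every $x$,*

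$$\kappa(|P|,x)\le1+\theta(P)\sqrt{\min\{\lfloor n/2\rfloor,\ r,\ \Delta,\ 4\delta\}}.$$

**Proof.** By (4) and the arithmetic–geometric mean inequality, it suffices to prove

$$w(S,T)\le\theta(P)\sqrt{q\,w(S,S)\,w(T,T)}\tag{8}$$

for disjoint $S,T$ and each of the four values of $q$.

Taking $f_{ij}=1$ in (5), and exchanging $S$ and $T$ if necessary, gives (8) with $q=\min(|S|,|T|)\le\lfloor n/2\rfloor$. Taking $f_{ij}=1$ on edges and $0$ elsewhere gives $q=\Delta$.

For $q=4\delta$, repeatedly remove a vertex of minimum degree and direct its remaining edges away from it. Every out-degree is then at most $\delta$. Apply (5) to the edges directed from $S$ to $T$, and again, with the roles exchanged, to those directed from $T$ to $S$. Adding the two bounds gives (8).

For $q=r$, discard the indices with $W_{jj}=0$, whose rows vanish. The matrix $N_{jl}=W_{jl}/(W_{jj}W_{ll})^{1/4}$, $j,l\in T$, is PSD of rank at most $r$. Hence

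$$\Big(\sum_{j\in T}\sqrt{W_{jj}}\Big)^2=(\operatorname{tr}N)^2\le r\operatorname{tr}N^2=r\sum_{j,l\in T}\frac{W_{jl}^2}{\sqrt{W_{jj}W_{ll}}}\le r\,w(T,T),$$

and (6) gives (8). □

Let $K_n$ be the supremum of $\kappa(|P|,x)$ over all PSD matrices $P$ of order $n$ and all $x$. It is the best constant that can replace $2n-1$ in Smoktunowicz's statement for PSD matrices. Theorem 3.1 gives $K_n\le1+\sqrt{\lfloor n/2\rfloor}$.

**Theorem 3.2.** *We have $K_{2k}=1+\sqrt k$ if and only if a Hadamard matrix of order $k$ exists. Moreover, $K_n=(1+o(1))\sqrt{n/2}$ as $n\to\infty$.*

**Proof.** "Only if": Choose a sequence of $(P,x,S,T)$ whose quotients in (4) tend to $\sqrt k$. We may assume that $S$ and $T$ are fixed. Since (8) holds with $q=\min(|S|,|T|)$, we have $|S|=|T|=k$ and $O=\emptyset$.

Normalize $\operatorname{tr}W=1$ and pass to a convergent subsequence. The limit $W$ is PSD with trace one and has quotient $\sqrt k$. Applying (6) to it, with $P=W$ and $x=e$, we get

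$$\begin{aligned}w(S,T)&\le\sqrt{w(S,S)}\sum_{j\in T}\sqrt{W_{jj}}\le\Big(k\,w(S,S)\sum_{j\in T}W_{jj}\Big)^{1/2}\\&\le\sqrt{k\,w(S,S)w(T,T)}\le\tfrac{\sqrt k}{2}\big(w(S,S)+w(T,T)\big),\end{aligned}$$

with equality throughout. The last equality gives $w(S,S)=w(T,T)>0$. The third shows that the $T\times T$ block of $W$ is diagonal, and the second that its diagonal is constant. The same argument applies to $S$.

After scaling, $W=\begin{pmatrix}I&B\\B^T&I\end{pmatrix}$ with $\|B\|\le1$, and

$$k^{3/2}=\sum_{i,j}|B_{ij}|\le k\Big(\sum_{i,j}B_{ij}^2\Big)^{1/2}\le k^{3/2}.$$

So all $|B_{ij}|$ equal $1/\sqrt k$ and all singular values of $B$ equal one. Thus $\sqrt k\,B$ is a Hadamard matrix.

"If": Let $\sqrt k\,U$ be a Hadamard matrix. For $0\le\theta\le1$, take

$$P=\begin{pmatrix}I&\theta U\\\theta U^T&I\end{pmatrix},\qquad x=e.\tag{9}$$

The eigenvalues are $1\pm\theta$, so $P$ is PSD and $\theta(P)=\theta$. For the two blocks $S,T$ we have $w(S,T)=\theta k^{3/2}$ and $w(S,S)=w(T,T)=k$. By (4) and Theorem 3.1, $\kappa=1+\theta\sqrt k$. Now set $\theta=1$.

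For the asymptotic formula, note that $K_n$ is nondecreasing, as one sees by padding with zeros. Kronecker products give Hadamard matrices of all orders $2^a12^b$, $a,b\ge0$. Fix $0<\eta<1$. Since $\log_212$ is irrational, finitely many of its nonnegative multiples meet every arc of length $\eta$ modulo one. Hence, for all large $n$, some $2^a12^b$ lies in $[2^{-\eta}n/2,\,n/2]$. It follows that $K_n\ge\sqrt{2^{-\eta}n/2}$, which together with Theorem 3.1 proves the claim. □

At Hadamard orders, (9) also attains the degree bound of Theorem 3.1 for every $\theta$, and the rank bound for $\theta=1$.

The degeneracy bound has the right order for *every* graph. Davidson and Donsig [3], following Varopoulos and Pisier, obtained a square-root law of this kind for norms of Schur multipliers on a pattern. The row–column splitting above and the degree normalization below parallel their arguments.

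**Theorem 3.3.** *Let $\Gamma$ be a graph of degeneracy $\delta\ge1$, and let $0<\theta\le1$. Let $K(\Gamma,\theta)$ be the supremum of $\kappa(|P|,x)$ over all $x$ and all nonzero PSD matrices $P$ with $\theta(P)\le\theta$ whose graph is contained in $\Gamma$. Then*

$$1+\theta\sqrt{\delta/8}\ \le\ K(\Gamma,\theta)\ \le\ 1+2\theta\sqrt\delta.$$

**Proof.** The upper bound is in Theorem 3.1. For the lower bound, take a subgraph of minimum degree $\delta$ and a maximum cut $(S,T)$ of it. The cut edges form a bipartite graph, say with $m$ edges. Its degrees satisfy $\nu_i\ge\delta/2$, since otherwise moving $i$ would enlarge the cut.

Define an $S\times T$ matrix by $B_{ij}=\pm\max(\nu_i,\nu_j)^{-1/2}$ on cut edges and $0$ elsewhere, with independent uniform signs. Its rows and columns have norm at most one. The transposed rows $v_i$ are independent, and $\sum_i\mathbb E\,v_iv_i^T=\operatorname{diag}(\gamma_j)$ with $\gamma_j\le1$. Add the deterministic vectors $\sqrt{1-\gamma_j}\,e_j$. Theorem 2.2 with $\eta=1$ then provides signs for which $\|B\|\le2$.

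Let $P$ have unit diagonal, the blocks $\frac\theta2B$ on $S\times T$ and $\frac\theta2B^T$ on $T\times S$, and zeros elsewhere. Its spectrum lies in $[1-\theta,1+\theta]$, so $P$ is admissible. Let $x_i=\sqrt{\nu_i}$ on $S\cup T$ and $x_i=0$ elsewhere. The denominator in (4) is $\sum\nu_i=2m$, while

$$2w(S,T)=\theta\sum_{\text{cut edges }ij}\sqrt{\min(\nu_i,\nu_j)}\ge\theta m\sqrt{\delta/2}.$$

The lower bound follows. □

Thus the factor is bounded on a class of sparsity patterns exactly when their degeneracy is bounded. For planar patterns it is at most $1+2\sqrt5$, whatever the dimension, degrees and conditioning.

## §4 Checking weak optimality by the box test

In this section we first show that $\kappa$ is exactly the safety factor that the weak test needs. We then study the test when no safety factor is used.

**Theorem 4.1.** *Let (1) be convex and $\kappa=\kappa(Q_\Delta,x^*)<\infty$.*

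(i) *If $0<t\le1/\kappa$ and $x^*$ passes the weak box test for $(1)_t$, then $x^*$ is weakly optimal for (1).*

(ii) *If $1/\kappa<t\le1$, this implication fails for the same $\mathbf Q,x^*$ and suitable real $c,A,b$. This holds in form (B), and also in forms (A) and (C) when $x^*\ge0$.*

**Proof.** Part (i) follows from (2) and $\operatorname{Box}(tQ_\Delta,x^*)\subseteq\operatorname{Sym}(Q_\Delta,x^*)$.

For (ii), take $d$ from Lemma 2.1 and $u\in\operatorname{Box}(Q_\Delta,x^*)$ with $d^Tu=h_{\rm box}(d)$. Put $A=0$, $b=0$ and $c=-Q_cx^*-tu$. The test for $(1)_t$ is passed with $g=0$. The direction $d$ is feasible because $|d|\le|x^*|$. Every true gradient of (1) satisfies $g^Td\le h_{\rm sym}(d)-t\,h_{\rm box}(d)<0$, so $x^*$ is never optimal. □

Suppose now that $x^*$ passes the test for (1) itself. A symmetric matrix giving the accepted gradient may lie outside $\mathbf Q$ and be indefinite, in which case (2) no longer certifies optimality. A margin of convexity removes this difficulty.

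**Theorem 4.2.** *Let $Q_c=P$, $Q_\Delta=\varepsilon|P|$, $k=\lfloor n/2\rfloor$ and $0<\beta\le\sqrt k$. Suppose that $(1)_{1+\beta}$ is convex and that $x^*$ passes the weak box test for (1). Then $x^*$ is optimal for a program with $c\in\mathbf c$, $A\in\mathbf A$, $b\in\mathbf b$ and a PSD Hessian $Q$ satisfying*

$$|Q-P|\le(1+k/\beta)\,\varepsilon|P|.$$

**Proof.** Write $x=x^*$ and $\alpha=k/\beta\ge\beta$. The set

$$\mathcal H=\{H=H^T:\ |H|\le(1+\alpha)|P|,\ P+\varepsilon H\text{ is PSD}\}$$

is compact and convex. By (2), it suffices to prove $\operatorname{Box}(|P|,x)\subseteq\{Hx:H\in\mathcal H\}$. By separation, we need only find, for each $d$, some $H\in\mathcal H$ with $d^THx\ge h_{\rm box}(d)$. Here the support functions refer to $R=|P|$.

Choose a symmetric $H_0$ with $|H_0|\le|P|$ and $d^TH_0x=h_{\rm sym}(d)$. With $y$ as in (3), let $S=\{i:y_i>0\}$ and $T=\{i:y_i<0\}$. If either set is empty, then $H=H_0$ works by (3).

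Otherwise, define the PSD matrix $V_{ij}=P_{ij}x_ix_j\sqrt{|y_iy_j|}$. For $J\in\{S,T\}$ put

$$\mu_J=\max_{s\in\{\pm1\}^J}\sum_{i,j\in J}s_is_jV_{ij}.$$

Averaging over $s$ gives $\sum_{j\in J}V_{jj}\le\mu_J$. For $j\in T$, the Cauchy–Schwarz inequality for $V$ gives $\sum_{i\in S}|V_{ij}|\le\sqrt{\mu_SV_{jj}}$. Hence $\sum_{S\times T}|V_{ij}|\le\sqrt{|T|\mu_S\mu_T}$, and by symmetry the same bound holds with $|S|$ in place of $|T|$. From (3) and $\min(|y_i|,|y_j|)\le\sqrt{|y_iy_j|}$ we obtain

$$h_{\rm box}(d)-h_{\rm sym}(d)\le2\sqrt{k\mu_S\mu_T}\le\alpha\mu_S+\beta\mu_T.\tag{10}$$

For $J\in\{S,T\}$, let $s$ attain $\mu_J$ and define

$$Z^J_{ij}=s_is_j\,\frac{2\sqrt{|y_iy_j|}}{|y_i|+|y_j|}\quad(i,j\in J),$$

with zeros elsewhere. The entries have modulus at most one. The matrix $Z^J$ is PSD because $(|y_i|+|y_j|)^{-1}=\int_0^\infty \exp(-\lambda|y_i|)\exp(-\lambda|y_j|)\,d\lambda$. Furthermore,

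$$d^T(P\circ Z^J)x=\sum_{i,j\in J}P_{ij}Z^J_{ij}x_ix_j\,\frac{y_i+y_j}{2},$$

which equals $\mu_S$ for $J=S$ and $-\mu_T$ for $J=T$.

Put $H=H_0+\alpha P\circ Z^S-\beta P\circ Z^T$. Then $d^THx\ge h_{\rm box}(d)$ by (10). The supports of $Z^S$ and $Z^T$ are disjoint, so $|H|\le(1+\alpha)|P|$. Finally, $P+\varepsilon(H_0-\beta P\circ Z^T)$ is a Hessian of $(1)_{1+\beta}$ and hence is PSD, and $P\circ Z^S$ is PSD by the Schur product theorem. Thus $H\in\mathcal H$. □

The dependence on both $n$ and $\beta$ is unavoidable.

**Theorem 4.3.** *Suppose that a Hadamard matrix of order $k$ exists. Let $n\ge3k$, $\beta\ge0$ and $0<K<1+k/\beta$, where $k/0=\infty$. In each of the forms (A), (B), (C) there are a program (1) with $Q_c=P$, $Q_\Delta=\varepsilon|P|$ and real $c,A,b$, and a vector $x^*$, such that:*

(i) *$(1)_{1+\beta}$ is convex and $x^*$ passes the weak box test for (1);*

(ii) *with these $c,A,b$, the vector $x^*$ is not optimal for any PSD Hessian $Q$ with $|Q-P|\le K\varepsilon|P|$.*

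**Proof.** The case $\beta=0$ follows from that of a small positive $\beta$, so let $\beta>0$. We may take $n=3k$, since an identity block appended to $P$ remains decoupled in every admissible $Q$.

Let $\sqrt k\,U$ be a Hadamard matrix and $0<a<1$. For small $\varepsilon,\sigma>0$, put

$$\tau=(1+\beta)\varepsilon,\qquad\rho=\frac{1-\tau-\sigma}{1+\tau}\in(0,1),\qquad P=\begin{pmatrix}I&aU&-aU\\aU^T&I&-\rho I\\-aU^T&-\rho I&I\end{pmatrix}.$$

We first examine convexity. Let $z=(u,p,q)$ and $r=|p|+|q|$. The terms of $z^TPz-\tau|z|^T|P||z|$ that do not contain $u$ add up to

$$\rho\|p-q\|^2-\tau\rho\|r\|^2+(1-\tau)(1-\rho)(\|p\|^2+\|q\|^2)\ \ge\ \rho\|p-q\|^2+\tfrac\sigma2\|r\|^2.$$

Here we used $\|p\|^2+\|q\|^2\ge\|r\|^2/2$ and $(1-\tau)(1-\rho)-2\tau\rho=\sigma$. Since $\|\,|U|\,\|=\sqrt k$, the other terms add up to at least

$$(1-\tau)\|u\|^2-2a\|u\|\|p-q\|-2\tau a\sqrt k\,\|u\|\|r\|.$$

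Completing two squares shows that $z^TPz\ge\tau|z|^T|P||z|$ for all $z$, and hence that $(1)_{1+\beta}$ is convex, provided

$$1-\tau-\frac{a^2}{\rho}-\frac{2ka^2\tau^2}{\sigma}\ge0.\tag{11}$$

For $\xi>0$, let $x'=(\xi e,0,0)$, $x''=(0,e,e)$ and $x^*=x'+x''>0$. Put

$$G=\varepsilon\operatorname{diag}(I,-I,-I)\,|P|,\qquad c=-(P+G)x^*,\qquad A=0,\quad b=0.$$

The weak box test is passed with $g=0$. If $x^*$ is optimal for a PSD Hessian $Q$, then $Qx^*=(P+G)x^*$. Multiply this equation by $(x'-x'')^T$. Using the symmetry of $Q$ and $P$, and then $x''^TQx''\ge0$, we find

$$\begin{aligned}x'^T(Q-P)x'&=x''^T(Q-P)x''+\varepsilon\,x^{*T}|P|x^*\\&\ge-2k(1-\rho)+\varepsilon\big(k\xi^2+4a\xi k^{3/2}+2k(1+\rho)\big)\\&\ge\varepsilon k\xi^2+4\varepsilon a\xi k^{3/2}-2k(\sigma+2\beta\varepsilon).\end{aligned}\tag{12}$$

The last step uses $1-\rho-\varepsilon(1+\rho)=\sigma+\beta\varepsilon(1+\rho)$.

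Now fix $a$ with $K<1+a^2k/\beta$, and take $\xi=2\beta/(a\sqrt k)$ and $\sigma=\varepsilon^{3/2}$. As $\varepsilon\to0$, the left side of (11) tends to $1-a^2>0$, so (i) holds for small $\varepsilon$. If $|Q-P|\le K\varepsilon|P|$, the left side of (12) is at most $K\varepsilon k\xi^2$. Therefore

$$K\ge1+a^2k/\beta-2\sqrt\varepsilon/\xi^2,$$

which is false for small $\varepsilon$. This proves (ii). □

Taking $k$ to be the largest power of two not exceeding $n/3$ shows that Theorem 4.2 has the right order for all $n\ge3$. For $n=3$ its constant is exact. With no margin of convexity, no finite factor exists for any $n\ge3$.

## §5 Checking strong optimality by the box test

In this section we show that the same factor measures how conservative the strong test is.

**Theorem 5.1.** *Let (1) be convex and $\kappa=\kappa(Q_\Delta,x^*)<\infty$.*

(i) *If $0<t\le1/\kappa$ and $x^*$ is strongly optimal for (1), then $x^*$ passes the strong box test for $(1)_t$.*

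(ii) *If $1/\kappa<t\le1$, this implication fails for the same $\mathbf Q,x^*$ and suitable real $c,A,b$. This holds in form (B). When $x^*\ge0$, it also holds in form (C), and in form (A) with one additional variable.*

**Proof.** Part (i) again follows from (2) and $\operatorname{Box}(tQ_\Delta,x^*)\subseteq\operatorname{Sym}(Q_\Delta,x^*)$.

For (ii), take $d$ from Lemma 2.1. In forms (B) and (C), let $Ax\le b$ describe the ray $\{x^*+\lambda d:\lambda\ge0\}$. In form (A), use $x-\lambda d=x^*$, $(x,\lambda)\ge0$, with $\lambda$ absent from the objective. Since $|d|\le|x^*|$, the feasible directions in $x$ are exactly the positive multiples of $d$.

Choose $c$ with $d^T(c+Q_cx^*)=h_{\rm sym}(d)$. Every true gradient has $g^Td\ge0$, so $x^*$ is strongly optimal. But the box for $(1)_t$ contains a vector $g$ with $g^Td=h_{\rm sym}(d)-t\,h_{\rm box}(d)<0$. □

**Corollary 5.1.** *For convex programs in $n$ variables with relative tolerance, the implications in Theorems 4.1(i) and 5.1(i) hold with $t=1/K_n$, and in particular with $t=1/(1+\sqrt{\lfloor n/2\rfloor})$. In forms (B) and (C), neither holds for all such programs with any $t\in(1/K_n,1]$.*

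**Proof.** The first assertion follows from the definition of $K_n$ and Theorem 3.1. Let $t>1/K_n$, and choose $P$ and $x^*$ with $\kappa(|P|,x^*)>1/t$. By (4) we may take $x^*\ge0$. The inequality persists when $P$ is replaced by $P+\eta I$ with small $\eta>0$, because the maximizing quotient in (4) has a positive denominator. For this positive definite center, (1) is convex when $\varepsilon$ is small. Now apply Theorems 4.1(ii) and 5.1(ii). □

## §6 Illustrative examples

In both examples of [16] the weights $w_{ij}$ vanish, so $\kappa=1$ and symmetry has no effect. We give two examples in which it does.

**Example 1.** Let

$$\mathbf Q=\begin{pmatrix}[6,10]&[3,5]\\ [3,5]&[6,10]\end{pmatrix},\qquad x^*=(1,1)^T.$$

The program is convex by diagonal dominance. Here $\varepsilon=1/4$, $\theta(Q_c)=1/2$ and $\kappa=3/2$, which attains the bound of Theorem 3.1.

Take $c=(-15,-9)^T$ and the constraints $x_1+x_2=2$, $x\ge0$. The box $[-6,0]\times[0,6]$ contains $0$, and Theorem 3.1 of [16] declares $x^*$ weakly optimal. In every scenario, however,

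$$g_1-g_2=Q_{11}-Q_{22}-6\le-2,$$

so $(1,-1)^T$ is a feasible descent direction.

Next take $c=(5,0)^T$ and the constraints $x_1+x_2\le2$, $-x_1-x_2\le-2$, $x_2\le1$. The feasible directions are the positive multiples of $(1,-1)^T$. Since $g_1-g_2=5+Q_{11}-Q_{22}\ge1$, the vector $x^*$ is strongly optimal. But the box contains $(14,15)^T$, and Theorem 4.2 of [16] rejects $x^*$.

**Example 2.** Let $0<\varepsilon\le0.1$, $\rho=(1-\varepsilon-\varepsilon^2)/(1+\varepsilon)$ and

$$Q_c=\begin{pmatrix}1&\frac12&-\frac12\\\frac12&1&-\rho\\-\frac12&-\rho&1\end{pmatrix},\qquad Q_\Delta=\varepsilon|Q_c|,\qquad x^*=(2\varepsilon,1,1)^T.$$

This is the construction of Theorem 4.3 with $k=1$, $\beta=0$, $a=\frac12$, $\sigma=\varepsilon^2$ and $\xi=2\varepsilon$. Define $c,A,b$ as there. Since $\rho>0.8$, condition (11) holds. So the program satisfies the convexity assumption of [16], and $x^*$ passes the weak box test.

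By (12), every PSD Hessian that makes $x^*$ optimal has $Q_{11}\ge\frac32+\varepsilon$. However small the tolerance is, one coefficient must change by more than 50%. By contrast, Corollary 5.1 shows that any vector passing the test at tolerance $\varepsilon/2$ is weakly optimal at tolerance $\varepsilon$.

## §7 Conclusion

For convex programs with relative tolerance, ignoring the symmetry of the Hessian is compensated by dividing the tolerance by $1+\sqrt{\lfloor n/2\rfloor}$. This factor is asymptotically exact, and on a given sparsity pattern the worst factor has order $1+\sqrt\delta$. If the tolerance is not reduced, the worst factor for the weak test has order $n/\beta$, for $n\ge3$ and a convexity margin $0<\beta\le\sqrt{\lfloor n/2\rfloor}$.

Two constants remain undetermined in general: the exact value of $K_n$ away from Hadamard orders, and the best constant in Theorem 4.2. By Theorem 3.2, the statement that $K_{8m}=1+2\sqrt m$ for all $m\ge1$ is equivalent to the Hadamard conjecture.
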